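# A SHORT PROOF OF THE CONVEXITY THEOREM FOR SUFFICIENT WEIGHTED SECOND-ORDER CONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi and Chen showed that a column sufficient and cross commutative weighted second-order cone complementarity problem has a convex solution set, and that the solution is unique in every block with interior weight. We replace their six-case argument by one sum-of-squares identity, which is also valid over every symmetric cone. We also prove the converse for zero weight, in which convexity is assumed for all right-hand sides. Two supplementary assertions of their theorem, on operator commutativity and on boundary weights, are proved whenever there is more than one solution. An example shows that both can fail when the solution is unique.

**Keywords.** Column sufficiency; Cross commutativity; Jordan frame; Second-order cone; Weighted complementarity.

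## 1. Introduction

Let $\mathscr K=\mathscr K^{n_1}\times\cdots\times\mathscr K^{n_r}\subset\mathbb R^n$ be a product of second-order cones
$$\mathscr K^{n_i}=\{(a_0,\bar a)\in\mathbb R\times\mathbb R^{n_i-1}: a_0\ge\|\bar a\|\},$$
and let $\circ$ be the associated Jordan product. Given $A,B\in\mathbb R^{(n+m)\times n}$, $C\in\mathbb R^{(n+m)\times m}$, $d\in\mathbb R^{n+m}$ and a weight $w\in\mathscr K$, the *weighted second-order cone complementarity problem* (wSOCCP) is the system
$$x\circ s=w,\qquad Ax+Bs+Cy=d,\qquad x,s\in\mathscr K,\quad y\in\mathbb R^m. \tag{1.1}$$
We write $\mathscr F^*$ for the set of its solutions $(x,s,y)$.

Cottle, Pang and Venkateswaran [1] linked column sufficiency to convexity of the solution set for the standard linear complementarity problem. Potra [2] treated weighted problems over the nonnegative orthant. Cross commutativity appears in the work of Gowda and Song [3] and of Gowda, Sznajder and Tao [4] on uniqueness. For zero weight, Qin, Kong and Han [5] studied convexity under both properties over symmetric cones, and Miao and Huang [6] did so over the Lorentz cone of a Hilbert space. Chi and Chen [7, Theorems 4.2 and 4.3] obtained convexity for (1.1) with an arbitrary weight, and a converse for $w=0$. Theirs is the only proof of the weighted theorem that we know.

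The difficulty is to show that column sufficiency applies to the difference of two solutions $(x,s,y)$ and $(u,v,z)$. In [7], this is done in six cases, according to which of $\bar x,\bar s,\bar u,\bar v$ vanish or are proportional. In this paper, we show in one computation that, under cross commutativity, $x-u$ and $s-v$ operator commute and
$$(x-u)\circ(s-v)=-\big(\sqrt{x\circ v}-\sqrt{u\circ s}\big)^2. \tag{1.2}$$
Passing to the difference of two solutions is the classical approach of [1, 2, 7]. Our computation expands in two Jordan frames and uses the nonnegativity of their inner products, a device familiar from the proof of Klein's trace inequality (see [8]). We have not seen it applied to this problem before. Table 1 compares the two proofs.

TABLE 1. The steps of the two proofs

| step | Chi and Chen [7] | this paper |
|---|---|---|
| difference of two solutions | reduction to one cone, then six cases | one sum of squares |
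| convexity | a separate convexity criterion | $x\circ v=u\circ s=w$ |
| uniqueness for interior weights | comparison of spectral values | cancellation in $x\circ v=u\circ s=x\circ s$ |
| commutativity of $x$ and $s$, given a second solution | proportionality and the six cases | the midpoint is a solution |

One qualification is necessary. Part (b) and the second half of part (c) of [7, Theorem 4.2] are false as printed, because cross commutativity concerns only *distinct* solutions. We prove them whenever $\mathscr F^*$ is not a single point, and Example 4.1 shows that they can fail when it is. The rest of that theorem is proved with no added assumption.

Section 2 collects elementary facts about the Jordan product, and Section 3 states the hypotheses. Section 4 contains the proofs and the example.

Throughout, $\langle a,b\rangle=a^Tb$, $a^2=a\circ a$, and $[M,N]=MN-NM$. The subscript $i$ refers to the $i$-th block of a vector, while $j,k,l$ index Jordan frames. The interior and boundary of a set are denoted by int and bd.

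## 2. Preliminaries

In a single block, the Jordan product is
$$a\circ b=(a^Tb,\ a_0\bar b+b_0\bar a)=L(a)b,\qquad L(a)=\begin{pmatrix}a_0&\bar a^T\\ \bar a&a_0I\end{pmatrix}.$$
On $\mathbb R^n$ it is taken blockwise. Vectors $a$ and $b$ *operator commute* if $[L(a),L(b)]=0$.

To form a *Jordan frame* $\{c_j\}$, choose a unit vector $p\in\mathbb R^{n_i-1}$ for each block, take the two vectors $\frac12(1,\pm p)$, and extend them by zero to $\mathbb R^n$. A block with $n_i=1$ contributes the single vector $1$. Then
$$c_j\in\mathscr K\setminus\{0\},\qquad c_j\circ c_j=c_j,\qquad c_j\circ c_l=0\quad(j\ne l).$$

The following facts are standard [9, 10]. We include their proofs so that no outside result is needed.

**Lemma 2.1.** *Let $a,b,c\in\mathbb R^n$.*

- **(a)** *One can write $a=\sum_j\hat a_jc_j$ in some Jordan frame. In any such expansion, $a_i$ lies in $\mathscr K^{n_i}$ (respectively, in its interior) if and only if the coefficients belonging to block $i$ are nonnegative (respectively, positive). In particular, $a^2=\sum_j\hat a_j^2c_j$ lies in $\mathscr K$ and vanishes only if $a=0$.*
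- **(b)** *$\langle a\circ b,c\rangle=\langle b,a\circ c\rangle$, and $L(a_i)$ is invertible if $a_i\in\operatorname{int}\mathscr K^{n_i}$.*
- **(c)** *$a$ and $b$ operator commute if and only if $\bar a_i$ and $\bar b_i$ are linearly dependent for each $i$, that is, if and only if $a$ and $b$ have expansions in a common Jordan frame.*
- **(d)** *If $a,b\in\mathscr K$, then $\langle a,b\rangle\ge0$. Equality holds if and only if $a\circ b=0$, and then $a$ and $b$ operator commute.*

*Proof.* It suffices to treat one block, and dimension one is trivial.

(a) Write $\bar a=\tau p$ with $\|p\|=1$. The coefficients of $a$ are $a_0\pm\tau$, and the smaller one is $a_0-\|\bar a\|$.

(b) The matrix $L(a)$ is symmetric, with least eigenvalue $a_0-\|\bar a\|$.

(c) Multiplication gives $[L(a),L(b)]=\operatorname{diag}(0,\ \bar a\bar b^T-\bar b\bar a^T)$.

(d) By the Cauchy–Schwarz inequality, $\langle a,b\rangle\ge\|\bar a\|\|\bar b\|+\bar a^T\bar b\ge0$. If $\langle a,b\rangle=0$, then $\bar a$ and $\bar b$ are dependent, so $a$ and $b$ share a frame. The nonnegative terms of $\sum_j\hat a_j\hat b_j\|c_j\|^2=0$ all vanish, so $a\circ b=0$. Conversely, $\langle a,b\rangle$ is the first entry of $a\circ b$. □

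## 3. Column Sufficiency and Cross Commutativity

The two hypotheses are those of [7, Definitions 3.1 and 3.3].

**Definition 3.1.** We call $(A,B,C)$ *column sufficient* if $\Delta x\circ\Delta s=0$ whenever
$$A\Delta x+B\Delta s+C\Delta y=0,\qquad [L(\Delta x),L(\Delta s)]=0,\qquad \Delta x\circ\Delta s\in-\mathscr K. \tag{3.1}$$

**Definition 3.2.** We call $(A,B,C)$ *cross commutative at $(d,w)$* if
$$[L(x),L(v)]=[L(u),L(s)]=0$$
for every pair of distinct solutions $(x,s,y)$, $(u,v,z)$ of (1.1). We call it *cross commutative* if this holds for all $d\in\mathbb R^{n+m}$ and $w\in\mathscr K$.

## 4. Properties of the Solution Set

The following lemma replaces the case analysis of [7].

**Lemma 4.1.** *Let $x,s,u,v\in\mathscr K$ satisfy $x\circ s=u\circ v=w$. Suppose that $x$ operator commutes with $v$, and $u$ with $s$. Then $x-u$ and $s-v$ operator commute, and there are $g,h\in\mathscr K$ with*
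$$g^2=x\circ v,\qquad h^2=u\circ s,\qquad g\circ h=w. \tag{4.1}$$
*Consequently, $(x-u)\circ(s-v)=-(g-h)^2\in-\mathscr K$.*

*Proof.* By Lemma 2.1(a) and (c), there are Jordan frames $\{c_j\}$ and $\{f_k\}$ and nonnegative coefficients such that
$$x=\sum_j\hat x_jc_j,\qquad v=\sum_j\hat v_jc_j,\qquad u=\sum_k\hat u_kf_k,\qquad s=\sum_k\hat s_kf_k.$$
Put $\alpha_j=\hat x_j/(\hat x_j+\hat v_j)$ and $\beta_k=\hat u_k/(\hat u_k+\hat s_k)$, reading $0/0$ as $0$. Then
$$\delta_{jk}:=\hat x_j\hat s_k-\hat v_j\hat u_k=(\hat x_j+\hat v_j)(\hat u_k+\hat s_k)(\alpha_j-\beta_k),$$
and the hypothesis $x\circ s=v\circ u$ reads $\sum_{j,k}\delta_{jk}\,c_j\circ f_k=0$.

Take the inner product of this equation with $t=\sum_l\alpha_lc_l-\sum_l\beta_lf_l$. Lemma 2.1(b) gives $\langle c_j\circ f_k,t\rangle=(\alpha_j-\beta_k)\langle c_j,f_k\rangle$, so
$$\sum_{j,k}(\hat x_j+\hat v_j)(\hat u_k+\hat s_k)(\alpha_j-\beta_k)^2\,\langle c_j,f_k\rangle=0. \tag{4.2}$$
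Every term is nonnegative, hence zero. Thus $\delta_{jk}\neq0$ forces $\langle c_j,f_k\rangle=0$, and Lemma 2.1(d) yields
$$\delta_{jk}\ne0\quad\Longrightarrow\quad c_j\circ f_k=0\ \text{ and }\ [L(c_j),L(f_k)]=0. \tag{4.3}$$

By the commutation hypotheses and (4.3),
$$[L(x-u),L(s-v)]=[L(x),L(s)]-[L(v),L(u)]=\sum_{j,k}\delta_{jk}[L(c_j),L(f_k)]=0.$$
Finally, let $g=\sum_j\sqrt{\hat x_j\hat v_j}\,c_j$ and $h=\sum_k\sqrt{\hat u_k\hat s_k}\,f_k$, so that $g^2=x\circ v$ and $h^2=u\circ s$. By (4.3), $\hat x_j\hat s_k=\hat v_j\hat u_k$ whenever $c_j\circ f_k\ne0$. Therefore
$$g\circ h=\sum_{j,k}\sqrt{(\hat x_j\hat s_k)(\hat v_j\hat u_k)}\;c_j\circ f_k=\sum_{j,k}\hat x_j\hat s_k\,c_j\circ f_k=w.\qquad\square$$

The next result is [7, Theorem 4.2] with the correction announced in Section 1. Part (c) of that theorem is divided here into (c) and (d).

**Theorem 4.1.** *Let $d\in\mathbb R^{n+m}$ and $w\in\mathscr K$. Suppose that $(A,B,C)$ is column sufficient and is cross commutative at $(d,w)$.*

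- **(a)** *The set $\mathscr F^*$ is convex (possibly empty).*
- **(b)** *If $\mathscr F^*$ is not a single point, then $x$ and $s$ operator commute for every $(x,s,y)\in\mathscr F^*$.*
- **(c)** *If $w_i\in\operatorname{int}\mathscr K^{n_i}$, then $x_i$ and $s_i$ lie in $\operatorname{int}\mathscr K^{n_i}$ and do not depend on the choice of $(x,s,y)\in\mathscr F^*$.*
- **(d)** *Let $w_i\in\operatorname{bd}\mathscr K^{n_i}$ and $(x,s,y)\in\mathscr F^*$. If $x$ and $s$ operator commute, and in particular if $\mathscr F^*$ is not a single point, then at least one of $x_i,s_i$ lies in $\operatorname{bd}\mathscr K^{n_i}$.*

*Proof.* Let $(x,s,y)$ and $(u,v,z)$ be distinct solutions. By Lemma 4.1, their difference satisfies (3.1). Column sufficiency gives $(g-h)^2=0$, so $g=h$, and (4.1) becomes
$$x\circ v=u\circ s=w. \tag{4.4}$$
This also holds, trivially, when the two solutions coincide.

(a) For $\xi\in[0,1]$, bilinearity and (4.4) give
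$$(\xi x+(1-\xi)u)\circ(\xi s+(1-\xi)v)=w.$$
The other constraints in (1.1) are convex.

(b) Given a solution $(x,s,y)$, choose a different one $(u,v,z)$. By (a), their midpoint is a third solution. Hence $x$ operator commutes with both $v$ and $(s+v)/2$, and therefore with $s$.

(c) For interiority we use the argument of [11, Section 4]. If $x_i$ were not interior, Lemma 2.1(a) would give a nonzero $c\in\mathscr K^{n_i}$ with $x_i\circ c=0$. Then $0<\langle w_i,c\rangle=\langle s_i,x_i\circ c\rangle=0$, which is impossible. The same applies to $s_i$, so $L(x_i)$ and $L(s_i)$ are invertible. By (4.4),
$$L(x_i)(s_i-v_i)=0=L(s_i)(x_i-u_i),$$
and thus $s_i=v_i$ and $x_i=u_i$.

(d) Expand $x_i$ and $s_i$ in a common frame. If both were interior, all their coefficients would be positive. The same would then hold for $w_i=x_i\circ s_i$, making $w_i$ interior. □

**Example 4.1.** Let $\mathscr K=\mathscr K^3$, $m=1$, and
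$$A=\begin{pmatrix}I_3\\0\end{pmatrix},\qquad B=0,\qquad C=(0,0,0,1)^T.$$
The linear equation in (1.1) says that $(x,y)=d$. Since (3.1) forces $\Delta x=0$, the triplet is column sufficient.

It is also cross commutative at every $(d,w)$. Two distinct solutions have the form $(x,s,y)$ and $(x,v,y)$ with $s\ne v$ and $L(x)(s-v)=0$. Hence $x$ is not interior, and $x=x_0(1,p)$ with $\|p\|=1$. If $x_0=0$, then $x$ operator commutes with every vector. Otherwise, put $c=(1,-p)$. Then $\langle w,c\rangle=\langle s,x\circ c\rangle=0$, so $\bar w\in\mathbb Rp$ by Lemma 2.1(c) and (d). The equations
$$x_0\bar s+s_0\bar x=\bar w=x_0\bar v+v_0\bar x$$
give $\bar s,\bar v\in\mathbb Rp$. Thus $x$ operator commutes with both $s$ and $v$.

Now take $d=(5,3,0,0)$ and $w=(25,15,20)\in\operatorname{bd}\mathscr K^3$. Then
$$x=(5,3,0),\qquad s=(5,0,4),\qquad y=0$$
is a solution, and it is the only one because $L(x)$ is invertible. Two conclusions follow.

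- **(i)** The vectors $\bar x$ and $\bar s$ are independent, so $x$ and $s$ do not operator commute. This contradicts [7, Theorem 4.2(b)].
- **(ii)** Both $x$ and $s$ are interior although $w$ is a boundary point. This contradicts the second half of [7, Theorem 4.2(c)].

**Remark 4.1.** One could instead strengthen Definition 3.2 by deleting the word "distinct". Then $x$ and $s$ operator commute at every solution by hypothesis, and Theorem 4.1 yields all the assertions of [7, Theorem 4.2] without exception.

We turn to the converse [7, Theorem 4.3]. As in that theorem and its proof, the weight is zero throughout, including in the cross commutative property.

**Theorem 4.2.** *Let $w=0$. The following are equivalent.*

- **(i)** *$(A,B,C)$ is column sufficient and is cross commutative at $(d,0)$ for every $d\in\mathbb R^{n+m}$.*
- **(ii)** *$\mathscr F^*$ is convex for every $d\in\mathbb R^{n+m}$.*

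*Proof.* (i) ⇒ (ii) is contained in Theorem 4.1(a).

(ii) ⇒ (i). We follow the usual argument with positive and negative parts [1, 7]. Let $(x,s,y)$ and $(u,v,z)$ be solutions for the same $d$. Their midpoint is a solution, so
$$0=\langle x+u,s+v\rangle=\langle x,v\rangle+\langle u,s\rangle.$$
By Lemma 2.1(d), both terms vanish, $x$ operator commutes with $v$, and $u$ with $s$. This is cross commutativity. The same lemma gives $x\circ v=u\circ s=0$, whence
$$(x-u)\circ(s-v)=0. \tag{4.5}$$

Now suppose that (3.1) holds. In a common frame, $\Delta x=\sum_j\lambda_jc_j$ and $\Delta s=\sum_j\mu_jc_j$ with $\lambda_j\mu_j\le0$. Writing $\lambda^\pm=\max\{\pm\lambda,0\}$, set
$$x=\sum_j\lambda_j^+c_j,\qquad u=\sum_j\lambda_j^-c_j,\qquad s=\sum_j\mu_j^+c_j,\qquad v=\sum_j\mu_j^-c_j.$$
Then $x\circ s=u\circ v=0$, and both $(x,s,\Delta y)$ and $(u,v,0)$ solve (1.1) with $d=Au+Bv$. By (4.5), $\Delta x\circ\Delta s=0$. □

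**Remark 4.2.** The proofs of Lemma 4.1 and Theorems 4.1 and 4.2 use only the coordinate-free statements of Lemma 2.1. These hold in every Euclidean Jordan algebra; see [10, Chapter III and Lemma X.2.2] and [4, Proposition 6]. The three results therefore remain true, with the same proofs, when each $\mathscr K^{n_i}$ is replaced by the cone of squares of a Euclidean Jordan algebra.
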